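# Stabilization of 1D Linear Hyperbolic Balance Laws by Integral Difference Control: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Auriol and Brivadis showed that linear hyperbolic balance laws with distinct constant speeds and off-diagonal couplings can be exponentially stabilized by a finite-memory controller of a prescribed form. Their hypotheses are the exponential stability of the uncoupled system and the Fattorini–Hautus condition. This paper gives a short proof of their theorem, carried out on the original equations. It consists of a high-frequency estimate, a rank-one perturbation argument and an explicit Bézout identity. It uses neither a reformulation as an integral difference equation nor the Corona theorem. The controller may be driven by any detectable signal built from boundary values and integrals of the state. This covers the backstepping signal of the original statement, and also the outgoing trace at the left boundary, which requires no backstepping. We also prove closed-loop well-posedness and correct the compatibility condition for $H^1$ solutions.

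## I. Introduction

One-dimensional hyperbolic balance laws model flows in canals, pipelines and road networks [1]. In these applications there are often fewer actuators than transported quantities, and some actuators lie inside the domain. It is then natural to ask whether a spectral test is enough to guarantee stabilizability.

When one boundary is fully actuated, backstepping provides explicit feedback laws [2]. It also relates these systems to difference equations [3]. Braun, Auriol and Brivadis [4, Theorem 3.1] recently treated arbitrary finite-dimensional actuation, assuming that the uncoupled system is exponentially stable and that the Fattorini–Hautus condition holds. After a backstepping transformation, they derive an Integral Difference Equation (IDE) and transfer both hypotheses to it. They then eliminate the inputs one at a time and obtain the remaining gains from Carleson's Corona theorem, through [5]. A spectral criterion for IDEs and a stability equivalence between the IDE and the PDE finish their argument. We know of no other proof.

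A second line of work is spectral. Couplings between components with different speeds are negligible at high frequency [6], [7]. Dus, Ferrante and Prieur [8] stabilize a class of transport systems by placing finitely many unstable poles with a full-state feedback. A spectral boundary observer for a $2\times2$ system is designed in [9]. These works do not address the controller structure of [4].

We prove the theorem of [4], with that controller structure and under its hypotheses, using only textbook analysis. The controller of [4] is driven by a signal defined through backstepping. The property of this signal that matters is that it vanishes on no unstable eigenfunction, and we prove the theorem for every output with this property. We depart from the statement in [4] at one point: its $H^1$ compatibility condition omits the boundary input, and we give the necessary and sufficient condition (Remark 3.1).

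Each step has a classical source. The high-frequency estimate uses the first step of the asymptotic diagonalization of Birkhoff and Langer [10]. The reduction to one input and one output is an analogue of finite-dimensional results of Heymann [11], Brasch and Pearson [12], and Davison and Wang [13]. The scalar design is a coprime factorization argument for plants with finitely many unstable poles, as in [14], [15]. The passage from transfer functions to internal stability follows the principle of [16]. From [4] and [5] we keep the controller, its moving average, and the plan of reducing to one input and then truncating the solution of a Bézout equation. Our contribution is to combine these ideas into a short and complete argument.

Section II describes the problem and Section III states the result. Section IV gives three lemmas on the resolvent equations. Section V constructs the gains and proves the theorem. Appendix A states the textbook results used, and Appendix B proves the lemmas of Section IV.

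**Notation.** We set $\Pi=\{s\in\mathbb C:\operatorname{Re}s\ge0\}$. Unless otherwise indicated, $L^2$ and $H^1$ are spaces of vector-valued functions on $(0,1)$, complexified in spectral arguments. Hilbert norms are written $\|\cdot\|$, the supremum norm $\|\cdot\|_\infty$, and adjoints with a star. The Laplace transform of $f$ is $\hat f$. Constants implied by $\lesssim$ and $O(\cdot)$ depend neither on $s$ nor on the function being estimated.

## II. Problem Formulation

### A. System considered

The state $w=(w^+,w^-)\in\mathbb R^n\times\mathbb R^m$ and the input $U\in\mathbb R^d$ satisfy, for $t>0$ and $x\in[0,1]$,

$$
\begin{cases}
\partial_tw+\Lambda\partial_xw=\Sigma(x)w+h(x)U(t),\\
w^+(t,0)=Qw^-(t,0)+B_0U(t),\\
w^-(t,1)=Rw^+(t,1)+B_1U(t).
\end{cases}\tag{1}
$$

All coefficients are real. We have $\Lambda=\operatorname{diag}(\Lambda^+,-\Lambda^-)$, where $\Lambda^\pm$ are constant positive diagonal matrices. As in [4], the diagonal entries of $\Lambda$ are pairwise distinct and those of $\Sigma$ vanish. The functions $\Sigma$ and $h$ are continuous in [4]. Here they need only be bounded and measurable.

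A transported component enters at $x=0$ if its speed is positive and at $x=1$ otherwise. We collect the entering and leaving values in

$$w_{\rm in}=(w^+(0),w^-(1)),\qquad w_{\rm out}=(w^+(1),w^-(0)).$$

The boundary conditions become

$$w_{\rm in}=Kw_{\rm out}+B_\partial U,\qquad K=\begin{pmatrix}0&Q\\R&0\end{pmatrix},\quad B_\partial=\begin{pmatrix}B_0\\B_1\end{pmatrix}.$$

Let $\mathcal Aw=-\Lambda w'+\Sigma w$ on $D(\mathcal A)=\{w\in H^1:w_{\rm in}=Kw_{\rm out}\}$. With $|\Lambda|=\operatorname{diag}(\Lambda^+,\Lambda^-)$, the adjoints of $\mathcal A$ and of the control operator are

$$
\begin{aligned}
\mathcal A^*z&=\Lambda z'+\Sigma^*z,\qquad D(\mathcal A^*)=\{z\in H^1:|\Lambda|z_{\rm out}=K^*|\Lambda|z_{\rm in}\},\\
\mathcal B^*z&=B_\partial^*|\Lambda|z_{\rm in}+\int_0^1h^*z\,dx.
\end{aligned}\tag{2}
$$

### B. Stabilization Objective

We look for a dynamic controller, with state $Y\in L^2$, that achieves the following property.

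**Definition 2.1.** The closed loop is *well-posed* if it defines a $C_0$-semigroup on $L^2$. It is *exponentially stable* if, in addition, there are $\kappa,\omega>0$ such that every solution satisfies

$$\|w(t)\|+\|Y(t)\|\le\kappa e^{-\omega t}(\|w_0\|+\|Y_0\|),\qquad t\ge0.$$

### C. Assumptions

**Assumption 2.1.** System (1) with $\Sigma=0$ and $U=0$ is exponentially stable in $L^2$.

**Assumption 2.2.** For every $s\in\Pi$, $\ker(s-\mathcal A^*)\cap\ker\mathcal B^*=\{0\}$.

These are the hypotheses of [4], except that the second is imposed there on a larger half-plane $\operatorname{Re}s>-\omega$.

## III. Control Design and Main Result

### A. Measured Signal

**Definition 3.1.** An *output* is a map $\mathcal C:H^1\to\mathbb C^m$ of the form

$$\mathcal Cw=C_0w(0)+C_1w(1)+\int_0^1\ell(x)w(x)\,dx,\tag{3}$$

with real matrices $C_0,C_1$ and a real square-integrable kernel $\ell$. It is *detectable* if $\ker(s-\mathcal A)\cap\ker\mathcal C=\{0\}$ for every $s\in\Pi$.

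Every output satisfies $|\mathcal Cw|\lesssim\|w\|_\infty$.

The theorem of [4] is stated in terms of a given backstepping transformation, taken from [2], [3]. This is an invertible map $\mathcal Tw=w-\int_0^1\mathcal S(\cdot,y)w(y)\,dy$ with a real, bounded, piecewise continuous kernel. If $w$ solves (1) with $U=0$, then $(\alpha,\beta)=\mathcal Tw$ satisfies, for some bounded matrix functions $H_\alpha,H_\beta$,

$$
\begin{aligned}
\partial_t\alpha+\Lambda^+\partial_x\alpha&=H_\alpha(x)\beta(t,0),\qquad\alpha(t,0)=Q\beta(t,0),\\
\partial_t\beta-\Lambda^-\partial_x\beta&=H_\beta(x)\beta(t,1).
\end{aligned}\tag{4}
$$

The signal used in [4] is $\beta(t,1)$. We need $\mathcal T$ only to name this signal, and it plays no part in the proof of Theorem 3.1.

**Lemma 3.1.** *The following outputs are detectable:*

*(a) $\mathcal Cw=w^-(0)$;*

*(b) $\mathcal Cw=\beta(1)$, where $(\alpha,\beta)=\mathcal Tw$ and $\mathcal T$ is any map as above.*

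*Proof.* Both have the form (3). Let $\mathcal Aw=sw$ and $\mathcal Cw=0$.

In case (a), $w^+(0)=Qw^-(0)=0$. Thus $w$ solves a homogeneous linear ODE with $w(0)=0$, so $w=0$.

In case (b), $e^{st}\mathcal Tw$ satisfies (4). Hence $\Lambda^-\beta'=s\beta$ and $\beta(1)=0$, so $\beta=0$. Then $\Lambda^+\alpha'=-s\alpha$ and $\alpha(0)=0$, so $\alpha=0$. Since $\mathcal T$ is injective, $w=0$. ∎

### B. Control Law Structure

Let $X(t)=\mathcal Cw(t)$. The controller state $Y=(\chi,\psi,\phi_2,\dots,\phi_d)$ takes values in $\mathbb R^{dm+1}$ and consists of delay lines. For $1\le i\le m$ and $2\le j\le d$,

$$
\begin{aligned}
\partial_t\chi_i+S_i^{-1}\partial_x\chi_i&=0,&\chi_i(t,0)&=X_i(t),\\
\partial_t\psi+S_{m+1}^{-1}\partial_x\psi&=0,&\psi(t,0)&=U_1(t),\\
\partial_t\phi_j+T_j^{-1}\partial_x\phi_j&=0,&\phi_j(t,0)&=X(t).
\end{aligned}\tag{5}
$$

The inputs are

$$
\begin{aligned}
U_1&=\sum_{i=1}^mS_i\int_0^1g_i(S_ix)\chi_i\,dx+S_{m+1}\int_0^1f(S_{m+1}x)\psi\,dx,\\
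U_j&=\sum_{k<j}v_{jk}U_k+T_ju_j^*\int_0^1\phi_j\,dx.
\end{aligned}\tag{6}
$$

The gains are the positive delays $S_1,\dots,S_{m+1}$ and $T_j$, the real functions $g_i\in L^2(0,S_i)$ and $f\in L^2(0,S_{m+1})$, the vectors $u_j\in\mathbb R^m$, and the numbers $v_{jk}\in\mathbb R$. Equations (6) define $U=\mathcal PY$, with $\mathcal P$ bounded on $L^2$.

For $X=\beta(\cdot,1)$, this is the controller of [4, Section III-B], written there as $\dot Y=\mathfrak AY+\mathfrak Bw$, $U=\mathcal PY$.

### C. Main Result

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal C$ be a detectable output. There exist gains for which the closed loop (1), (5), (6) is well-posed and exponentially stable. Its solution belongs to $C([0,\infty),H^1)$ if and only if $(w_0,Y_0)\in H^1$ and*

$$
\begin{gathered}
(w_0)_{\rm in}=K(w_0)_{\rm out}+B_\partial\mathcal PY_0,\\
\chi_0(0)=\mathcal Cw_0,\qquad\psi_0(0)=(\mathcal PY_0)_1,\qquad\phi_{0,j}(0)=\mathcal Cw_0\quad(2\le j\le d).
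\end{gathered}\tag{7}
$$

With Lemma 3.1(b), this is [4, Theorem 3.1], subject to the correction in Remark 3.1. With Lemma 3.1(a), it gives a stabilizing controller of the same form that measures only $w^-(t,0)$.

The proof has three steps.

1. A high-frequency estimate shows that only finitely many points of $\Pi$ are singular.
2. Rank-one feedbacks reduce the problem to one input and one output.
3. An explicit Bézout identity solves the scalar problem.

**Remark 3.1.** In [4], the first line of (7) is replaced by $w_0\in D(\mathcal A)$. The two conditions agree when $B_\partial\mathcal PY_0=0$. Otherwise, data with $w_0\in D(\mathcal A)$ do not give a solution in $C([0,\infty),H^1)$, whatever the gains (Lemma 4.1).

This case cannot be avoided. Take $n=m=d=1$, $\Lambda=\operatorname{diag}(1,-1)$, $\Sigma_{12}=\Sigma_{21}=\pi/2$, $Q=R=B_0=0$, $B_1=1$ and $h=0$. The uncoupled system vanishes in finite time, and every $z\in D(\mathcal A^*)\cap\ker\mathcal B^*$ has $z(1)=0$. So both assumptions hold. Since $(\sin\frac{\pi x}2,\cos\frac{\pi x}2)$ is a steady state, a stabilizing controller has $\mathcal P\ne0$. For $w_0=0$, the $Y_0\in H^1$ satisfying the second line of (7) are dense in $L^2$, by Lemma 4.1 applied to the controller alone. One of them therefore has $B_\partial\mathcal PY_0\neq0$.

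## IV. Resolvent Formulation

### A. Well-Posedness of the Closed Loop

Substitute $w_{\rm in}=Kw_{\rm out}+B_\partial\mathcal PY$ into (3). For any gains, the closed loop then takes the form

$$\partial_tz+\mathbf\Lambda\partial_xz=\mathbf Pz,\qquad z_{\rm in}=\mathbf Kz_{\rm out}+\mathbf Lz,\tag{8}$$

where $z=(w,Y)$ has $N$ components. Here $\mathbf\Lambda$ is a real invertible diagonal matrix, $\mathbf K$ is a matrix, and $\mathbf P:L^2\to L^2$ and $\mathbf L:L^2\to\mathbb C^N$ are bounded. Let $\mathbf Az=-\mathbf\Lambda z'+\mathbf Pz$, with domain the set of $z\in H^1$ that satisfy the boundary condition in (8).

**Lemma 4.1.** *For every system of the form (8), $\mathbf A$ generates a $C_0$-semigroup on $L^2$, and its spectrum consists of eigenvalues. A trajectory belongs to $C([0,\infty),H^1)$ if and only if it starts in $D(\mathbf A)$.*

The proof is in Appendix B.1.

### B. Properties of the Plant

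Let $\mathcal H=L^2\times\mathbb C^{n+m}$. Define $M(s):H^1\to\mathcal H$ and $B:\mathbb C^d\to\mathcal H$ by

$$M(s)w=(sw+\Lambda w'-\Sigma w,\;w_{\rm in}-Kw_{\rm out}),\qquad BU=(hU,\;B_\partial U).\tag{9}$$

Thus $e^{st}(w,U)$ solves (1) exactly when $M(s)w=BU$. In particular, $\ker M(s)=\ker(s-\mathcal A)$.

For $T>0$, let $k_T$ be the indicator function of $[0,T]$, so that $\hat k_T(s)=(1-e^{-Ts})/s$. For $F\in\mathbb R^{d\times m}$, the feedback $U=F(k_T*X)$ leads to

$$M_F(s)=M(s)-\hat k_T(s)BF\mathcal C,\qquad Z_F=\{s\in\Pi:\ker M_F(s)\ne\{0\}\}.\tag{10}$$

Note that $M_0=M$ and $Z_0$ do not depend on $T$.

**Lemma 4.2.** *Let Assumption 2.1 hold, and fix $T$ and $F$. For $s\in\Pi$ with $|s|$ large enough,*

$$\|w\|_\infty\lesssim\|M_F(s)w\|,\qquad w\in H^1.\tag{11}$$

*Moreover, every $M_F(s)$ is Fredholm of index zero, $M_F(s)^{-1}$ is meromorphic on $\mathbb C$, and $Z_F$ is finite.*

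**Lemma 4.3.** *Under Assumption 2.2, $\operatorname{Ran}M(s)+\operatorname{Ran}B=\mathcal H$ for every $s\in\Pi$.*

The proofs are in Appendices B.2 and B.3.

## V. Design of the Control Law

Throughout this section, the hypotheses of Theorem 3.1 are in force.

### A. Reduction to a Single Input and a Single Output

**Proposition 5.1.** *There exist $T>0$, $F\in\mathbb R^{d\times m}$, a column $b\in\mathbb R^d$ with $b_1=1$, and a row $c\in\mathbb R^{1\times m}$ such that, for every $s\in Z_F$,*

$$\hat k_T(s)\ne0,\qquad Bb\notin\operatorname{Ran}M_F(s),\qquad\ker M_F(s)\cap\ker(c\,\mathcal C)=\{0\}.\tag{12}$$

*Proof.* The function $\hat k_T$ has no zero in $|s|<2\pi/T$. Fix $T$ so small that this disc contains $Z_0$. At a zero of $\hat k_T$ we have $M_F(s)=M(s)$, so $\hat k_T$ does not vanish on $Z_F$, for any $F$.

Choose $F$ minimizing the nonnegative integer

$$\nu(F)=\max_{s\in\Pi}\dim\ker M_F(s).$$

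Since $M_F(s)-M(s)$ is a multiple of $BF\mathcal C$, Lemma 4.3 and detectability give

$$\operatorname{Ran}M_F(s)+\operatorname{Ran}B=\mathcal H,\qquad\ker M_F(s)\cap\ker\mathcal C=\{0\},\qquad s\in\Pi.$$

For $s\in Z_F$, the operator $M_F(s)$ has index zero, so it is neither injective nor surjective. Hence the real $b$ with $Bb\in\operatorname{Ran}M_F(s)$ form a proper subspace. So do the real $c$ for which $c\,\mathcal C$ vanishes identically on $\ker M_F(s)$. As $Z_F$ is finite, we can choose $b$ and $c$ outside all these subspaces, with $b_1\neq0$. Rescale $b$ so that $b_1=1$.

Now perturb $F$ by the matrix $bc$. The equation $M_{F+bc}(s)w=0$ reads

$$M_F(s)w=\hat k_T(s)\,(c\,\mathcal Cw)\,Bb.$$

If $s\in\Pi\setminus Z_F$, its solutions are multiples of $M_F(s)^{-1}Bb$. If $s\in Z_F$, both sides must vanish, by the choice of $b$. The solutions then form $\ker M_F(s)\cap\ker(c\,\mathcal C)$, which is a hyperplane of $\ker M_F(s)$. By minimality,

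$$\nu(F)\le\nu(F+bc)\le\max\{1,\nu(F)-1\}.$$

Thus $\nu(F)\le1$, and each of these hyperplanes is $\{0\}$. ∎

### B. Design of the Gains for $U_1$: An Explicit Bézout Identity

Fix $T,F,b,c$ as above and consider the scalar transfer function

$$G(s)=c\,\mathcal C\,M_F(s)^{-1}Bb.$$

By Lemma 4.2, $G$ is meromorphic, its poles in $\Pi$ lie in $Z_F$, and it is bounded for large $s\in\Pi$. Since all data are real, $G(\bar s)=\overline{G(s)}$.

**Proposition 5.2.** *There exist real functions $f,g_0\in L^2(0,\infty)$, with bounded supports, such that*

$$1-\hat f-\hat g_0G\ne0\ \text{ on }\Pi\setminus Z_F,\qquad\hat g_0\ne0\ \text{ on }Z_F.\tag{13}$$

*Proof.* **Step 1: an exact solution.** List the poles $s_1,\dots,s_l$ of $G$ in $\Pi$, repeated according to their order. With empty products equal to $1$, put

$$q(s)=\prod_{j=1}^l\frac{s-s_j}{s+1},\qquad p(s)=\frac{q(s)G(s)}{s+1}.$$

The functions $q$ and $qG$ are holomorphic near $\Pi$ and bounded on $\Pi$, and $p(s_j)\ne0$ for all $j$. Define a polynomial $\Theta$ by

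$$1+\zeta\Theta(\zeta)=\prod_{j=1}^l\Big(1-\frac{\zeta}{p(s_j)}\Big).$$

Its coefficients are real, because the list of the $p(s_j)$ is invariant under conjugation. Set

$$\Phi=1-\frac{1+p\,\Theta(p)}{q},\qquad\Psi=\frac{\Theta(p)}{s+1}.$$

The factor $1-p(s)/p(s_j)$ cancels the factor $s-s_j$ of $q$. Hence $\Phi$ and $\Psi$ are holomorphic near $\Pi$, and they are real on $[0,\infty)$. Both tend to $0$ at infinity in $\Pi$, since $p\to0$ and $q\to1$. By construction,

$$q\,(1-\Phi)-qG\,\Psi=1.\tag{14}$$

**Step 2: finite memory.** The map $\zeta=(1-s)/(1+s)$ sends $\Pi\cup\{\infty\}$ onto the closed unit disc. As a function of $\zeta$, $\Phi$ is continuous on that disc, is holomorphic inside with real Taylor coefficients, and vanishes at $\zeta=-1$. By Fejér's theorem, it is a uniform limit of real polynomials.

Subtracting their values at $-1$, we may take these polynomials to be real combinations of $(1+\zeta)^j=2^j(s+1)^{-j}$, $j\ge1$. Such a combination is the Laplace transform of $e^{-t}$ times a real polynomial in $t$. Truncating this function changes its transform on $\Pi$ by at most the $L^1$ norm of the tail. The same argument applies to $\Psi$.

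We can therefore approximate $\Phi$ and $\Psi$ uniformly on $\Pi$ by $\hat f$ and $\hat g_0$, with $f,g_0$ of the required type. For close enough approximations, (14) gives

$$\sup_\Pi\big|q\,(1-\hat f)-qG\,\hat g_0-1\big|<1.$$

This implies the first condition in (13). Finally, add to $g_0$ a sufficiently small positive multiple of $k_T$. The strict inequality persists, and the second condition holds because $\hat k_T$ has no zero on the finite set $Z_F$. ∎

### C. Proof of the Main Result

*Proof of Theorem 3.1.* Let $F_j$ be the $j$-th row of $F$, and regard $g=(g_1,\dots,g_m)$ as a row. Take $f$ and $g_0$ from Proposition 5.2 and set, for $2\le j\le d$,

$$g=g_0\,c+(k_T-f*k_T)F_1,\qquad u_j^*=F_j-b_jF_1,\qquad v_{j1}=b_j,\qquad T_j=T.\tag{15}$$

All other $v_{jk}$ are zero. Take $S_1=\dots=S_{m+1}=S$, where $[0,S]$ contains the supports of $f$ and $g$.

The domain $D(\mathbf A)$ is described by (7), so Lemma 4.1 gives well-posedness and the $H^1$ statement. It remains to prove stability.

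**Step 1: the resolvent equations.** Let $s\in\Pi$ and $z=(w,Y)\in D(\mathbf A)$. Put $X=\mathcal Cw$, $U=\mathcal PY$ and $\varepsilon=\|(s-\mathbf A)z\|$.

A component $y$ of $Y$ with delay $\tau$ satisfies $\|sy+\tau^{-1}y'\|\le\varepsilon$. By variation of constants, $y(x)=e^{-s\tau x}y(0)+O(\varepsilon)$, uniformly in $x$ and $s$. Thus $\|Y\|\lesssim|X|+|U|+\varepsilon$, and (1) and (6) give

$$
\begin{aligned}
M(s)w&=BU+O(\varepsilon),\\
(1-\hat f(s))U_1&=\hat g(s)X+O(\varepsilon),\\
U_j&=b_jU_1+\hat k_T(s)u_j^*X+O(\varepsilon),\qquad 2\le j\le d.
\end{aligned}\tag{16}
$$

**Step 2: there is no spectrum in $\Pi$.** Suppose that $\varepsilon=0$, and let $V=U_1-\hat k_T(s)F_1X$. By (15) and (16), $U=bV+\hat k_T(s)FX$ and

$$M_F(s)w=V\,Bb,\qquad(1-\hat f(s))V=\hat g_0(s)\,cX.\tag{17}$$

- If $s\notin Z_F$, the first equation gives $cX=G(s)V$. The second equation and (13) then give $V=0$, and hence $w=0$.
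- If $s\in Z_F$, the first equation and (12) give $V=0$ and $w\in\ker M_F(s)$. The second equation and (13) give $c\,\mathcal Cw=0$. Hence $w=0$, by (12).

In both cases $X=0$ and $U=0$, so $Y=0$. By Lemma 4.1, $\Pi$ lies in the resolvent set of $\mathbf A$.

**Step 3: the resolvent is bounded on $\Pi$.** The functions $\hat f$, $\hat g$ and $\hat k_T$ tend to $0$ as $|s|\to\infty$ in $\Pi$. The last two lines of (16) therefore give

$$|U|\le o(1)|X|+O(\varepsilon).$$

For large $s$, the first line of (16) and estimate (11) for $M_0=M$ give

$$|X|\lesssim\|w\|_\infty\lesssim|U|+\varepsilon.$$

Together these yield $|U|+\|w\|_\infty\lesssim\varepsilon$, and so $\|z\|\lesssim\varepsilon$, for large $s\in\Pi$. On the remaining compact part of $\Pi$, the resolvent is bounded by continuity. The Gearhart–Prüss theorem now gives exponential stability. ∎

## Conclusion

Under Assumptions 2.1 and 2.2, the controller of [4] can be tuned to stabilize (1) from any detectable output. Only finitely many frequencies need attention, which is why a finite product can replace the Corona theorem. Backstepping serves to select one detectable output, and the trace $w^-(t,0)$ is another. The argument is qualitative: it does not estimate the gains or the memory length, and it does not give the minimal-norm kernels of [5].

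## Appendix A. Textbook Results

The following facts are used, with (T1)–(T4) stated for Hilbert spaces.

- **(T1) Fredholm alternative** [17, Section VI.5]. A compact perturbation of an isomorphism is Fredholm of index zero. That is, its range is closed, and the codimension of its range equals the finite dimension of its kernel.
- **(T2) Analytic Fredholm theorem** [17, Theorem VI.14]. Suppose the compact perturbation is an entire function of $s$ and the sum is invertible for some $s$. Then the sum is invertible outside a set with no accumulation point in $\mathbb C$, and its inverse is meromorphic.
- **(T3) Lumer–Phillips theorem** [18, Corollary II.3.20]. If $A-\omega_0$ is dissipative and $s-A$ is onto for some real $s>\omega_0$, then $A$ is densely defined and generates a $C_0$-semigroup.
- **(T4) Gearhart–Prüss theorem** [18, Theorem V.1.11]. A $C_0$-semigroup is exponentially stable if and only if the resolvent of its generator exists and is uniformly bounded on $\Pi$.
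- **(T5) Fejér's theorem.** A function that is continuous on the closed unit disc and holomorphic inside is the uniform limit of the Cesàro means of its Taylor series.
- **(T6) Riemann–Lebesgue lemma.** If $f\in L^1(0,\infty)$, then $\hat f(s)\to0$ as $|s|\to\infty$ in $\Pi$.

## Appendix B. Resolvent Related Results

We first record a consequence of (T1). For an invertible $N\times N$ matrix $\mathbf\Lambda$, the map $z\mapsto(\mathbf\Lambda z',z(0))$ is an isomorphism from $H^1$ to $L^2\times\mathbb C^N$. The embedding $H^1\subset L^2$ is compact. Adding terms that are bounded on $L^2$, or bounded on $H^1$ with finite rank, is therefore a compact perturbation. This applies to $M_F(s)$ and to

$$\mathbf M(s)z=(sz+\mathbf\Lambda z'-\mathbf Pz,\;z_{\rm in}-\mathbf Kz_{\rm out}-\mathbf Lz).$$

Both operators are thus Fredholm of index zero for every $s\in\mathbb C$.

### B.1. Proof of Lemma 4.1

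If $s$ is not an eigenvalue of $\mathbf A$, then $\mathbf M(s)$ is injective, hence invertible. The map $r\mapsto\mathbf M(s)^{-1}(r,0)$ is then a bounded inverse of $s-\mathbf A$. So the spectrum consists of eigenvalues.

For generation we use a weighted norm, as in [1, Appendix A]. Let $\rho_i$ be the affine function such that $|\mathbf\Lambda_{ii}|\rho_i$ equals $1$ where $z_i$ enters and $1+2|\mathbf K|^2$ where it leaves. The norm $\|z\|_\rho^2=\sum_i\int_0^1\rho_i|z_i|^2dx$ is equivalent to the usual one. For $z\in D(\mathbf A)$, integration by parts gives

$$2\operatorname{Re}\langle\mathbf Az,z\rangle_\rho=|z_{\rm in}|^2-(1+2|\mathbf K|^2)|z_{\rm out}|^2+O(\|z\|^2).$$

Since $|z_{\rm in}|^2\le2|\mathbf K|^2|z_{\rm out}|^2+2|\mathbf Lz|^2$, the operator $\mathbf A-\omega_0$ is dissipative for some $\omega_0$. A real $s>\omega_0$ is then not an eigenvalue, so $s-\mathbf A$ is onto and (T3) applies.

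On $D(\mathbf A)$, the graph norm is equivalent to the $H^1$ norm. Trajectories starting in $D(\mathbf A)$ are therefore continuous in $H^1$. Conversely, let a trajectory $z$ be continuous in $H^1$. The averages $t^{-1}\int_0^tz(\tau)\,d\tau$ belong to $D(\mathbf A)$ and converge to $z(0)$ in $H^1$ as $t\to0$. Since $D(\mathbf A)$ is closed in $H^1$, it contains $z(0)$. ∎

### B.2. Proof of Lemma 4.2

**Step 1: the uncoupled system.** We claim that there is $\kappa_1>0$ such that

$$\|y\|_\infty\le\kappa_1\big(\|sy+\Lambda y'\|+|y_{\rm in}-Ky_{\rm out}|\big),\qquad y\in H^1,\ s\in\Pi.\tag{18}$$

Write $r=sy+\Lambda y'$, $\eta=y_{\rm in}-Ky_{\rm out}$ and $a_i=|\Lambda_{ii}|$. Parametrize each component by the distance $\xi$ from its entrance, so that $sy_i+a_i\partial_\xi y_i=r_i$. Lift the boundary defect by

$$\tilde y_i(\xi)=(1-\xi)e^{-s\xi/a_i}\eta_i.$$

(A similar lifting appears in [19].) Then $\tilde y_{\rm in}=\eta$, $\tilde y_{\rm out}=0$ and $\|\tilde y\|+\|s\tilde y+\Lambda\tilde y'\|\lesssim|\eta|$.

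The function $y-\tilde y$ lies in the domain of the uncoupled generator. By Assumption 2.1 and (T4), the resolvent of that generator is bounded on $\Pi$. Hence $\|y\|\lesssim\|r\|+|\eta|$.

Since $\operatorname{Re}s\ge0$, variation of constants gives

$$|y_i(\xi)|\le|y_i(\xi')|+\|r\|/a_i,\qquad0\le\xi'\le\xi\le1.$$

Taking $\xi=1$ and integrating in $\xi'$ gives $|y_{\rm out}|\lesssim\|r\|+|\eta|$. The same bound follows for $y_{\rm in}=Ky_{\rm out}+\eta$. Taking $\xi'=0$ then proves (18).

**Step 2: removing the coupling.** For a matrix function $J$, the entries of $E=\Sigma+J-\Lambda J\Lambda^{-1}$ are

$$E_{ij}=\Sigma_{ij}+(1-\Lambda_{ii}/\Lambda_{jj})J_{ij}.$$

The speeds are distinct and $\Sigma_{ii}=0$. By density, we can therefore choose $J$ smooth, with compact support in $(0,1)$, such that $\|E\|_{L^2}\le1/(2\kappa_1)$.

Given $w\in H^1$ and $s\in\Pi\setminus\{0\}$, write $(r,\eta)=M(s)w$ and set $y=w+s^{-1}Jw$. The functions $y$ and $w$ have the same boundary values. Substituting $w'=\Lambda^{-1}(r+\Sigma w-sw)$ gives

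$$sy+\Lambda y'=r+Ew+s^{-1}\big(\Lambda J'w+\Lambda J\Lambda^{-1}(r+\Sigma w)\big).$$

Apply (18) to $y$ and use $w=y-s^{-1}Jw$. For some $\kappa_2$ independent of $s$ and $w$,

$$\|w\|_\infty\le\kappa_1(\|r\|+|\eta|)+\tfrac12\|w\|_\infty+\frac{\kappa_2}{|s|}\big(\|w\|_\infty+\|r\|\big).$$

For $|s|$ large, this proves (11) for $M$. It then holds for $M_F$ as well, because $\|\hat k_T(s)BF\mathcal Cw\|\lesssim|s|^{-1}\|w\|_\infty$ on $\Pi\setminus\{0\}$.

**Step 3: conclusion.** For large $s\in\Pi$, $M_F(s)$ is injective, hence invertible. By (T2), its inverse is meromorphic and $Z_F$ has no accumulation point. Since $Z_F$ is bounded, it is finite. ∎

### B.3. Proof of Lemma 4.3

The subspace $\operatorname{Ran}M(s)+\operatorname{Ran}B$ is closed, since $M(s)$ has closed range and $B$ has finite rank. Let $(z,\eta)\in\mathcal H$ be orthogonal to it.

Testing against $M(s)w$ with $w\in D(\mathcal A)$ shows that $z\in D(\mathcal A^*)$ and $\mathcal A^*z=\bar sz$. For arbitrary $w\in H^1$, integration by parts and the boundary condition in (2) then give

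$$0=\langle M(s)w,(z,\eta)\rangle=(\eta-|\Lambda|z_{\rm in})^*(w_{\rm in}-Kw_{\rm out}).$$

Hence $\eta=|\Lambda|z_{\rm in}$. Orthogonality to $\operatorname{Ran}B$ now reads $\mathcal B^*z=0$. Since $\bar s\in\Pi$, Assumption 2.2 gives $z=0$, and so $\eta=0$. ∎

## References

[1] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[2] J.-M. Coron, L. Hu, and G. Olive, "Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation," *Automatica*, vol. 84, pp. 95–100, 2017.

[3] J. Auriol and F. Di Meglio, "An explicit mapping from linear first order hyperbolic PDEs to difference systems," *Systems Control Lett.*, vol. 123, pp. 144–150, 2019.

[4] A. Braun, J. Auriol, and L. Brivadis, "Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization," arXiv:2607.21060, 2026.

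[5] A. Braun, J. Auriol, and L. Brivadis, "Stabilization of integral difference equations by solving a Corona problem," arXiv:2603.18703, 2026.

[6] A. F. Neves, H. de S. Ribeiro, and O. Lopes, "On the spectrum of evolution operators generated by hyperbolic systems," *J. Funct. Anal.*, vol. 67, pp. 320–344, 1986.

[7] M. Lichtner, "Spectral mapping theorem for linear hyperbolic systems," *Proc. Amer. Math. Soc.*, vol. 136, pp. 2091–2101, 2008.

[8] M. Dus, F. Ferrante, and C. Prieur, "Spectral stabilization of linear transport equations with boundary and in-domain couplings," *C. R. Math.*, vol. 360, pp. 219–240, 2022.

[9] M. C. Belhadjoudja, M. Maghenem, and E. Witrant, "Spectral boundary observer for counter-flow heat exchangers," arXiv:2604.26863, 2026.

[10] G. D. Birkhoff and R. E. Langer, "The boundary problems and developments associated with a system of ordinary linear differential equations of the first order," *Proc. Amer. Acad. Arts Sci.*, vol. 58, pp. 51–128, 1923.

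[11] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Control*, vol. 13, pp. 748–749, 1968.

[12] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Automat. Control*, vol. 15, pp. 34–43, 1970.

[13] E. J. Davison and S. H. Wang, "Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback," *IEEE Trans. Automat. Control*, vol. 18, pp. 24–32, 1973.

[14] F. M. Callier and C. A. Desoer, "An algebra of transfer functions for distributed linear time-invariant systems," *IEEE Trans. Circuits Syst.*, vol. 25, pp. 651–662, 1978.

[15] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995.

[16] C. A. Jacobson and C. N. Nett, "Linear state-space systems in infinite-dimensional space: The role and characterization of joint stabilizability/detectability," *IEEE Trans. Automat. Control*, vol. 33, pp. 541–549, 1988.

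[17] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, rev. ed. Academic Press, 1980.

[18] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

[19] "Exponential stability of first-order boundary control systems with delayed feedback," preprint, arXiv:2612.50870.
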